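# The Price of Misalignment: A Sharp Label Threshold for Cross-Modal Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modal fine-tuning reuses a pre-trained model on a new modality by aligning feature distributions and fitting target labels. Existing theory bounds the target error by a sum of alignment, distortion and fitting terms. It does not say how many labels alignment saves, or whether the saving can be realized efficiently. We answer both questions in a model with a frozen wide network, $d$-dimensional features, an unknown rotation between the modalities, and no paired data. If the feature geometries have squared misalignment $\varepsilon$, then order $\varepsilon d^2$ labels are necessary and sufficient, whereas a learner that does not align gains nothing from $o(d^2)$ labels. For a class of networks that includes ReLU, the transition is exactly at $n^\star=\varepsilon d^2/(2\gamma c_2)$. Here $\gamma$ is the fidelity of the target labels to the source labels, and $c_2$ is a constant of the network. Below $n^\star$, no learner beats the constant predictor. Above it, a polynomial-time algorithm that optimizes alignment and fitting jointly does. For deterministic networks satisfying a rigidity condition, under adversarial misalignment, we determine the label complexity up to logarithmic factors.

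## 1 Introduction

Models pre-trained on text or images can be adapted to genomic sequences, physiological signals and physical simulations (Shen et al., 2023). The practitioner learns an embedder that maps the new modality into the pre-trained representation space. There are usually no paired observations of the two modalities. The embedder must therefore be inferred from two indirect sources: the shapes of the two feature distributions, and a limited number of target labels. Since the purpose of the procedure is to save labels, the basic question is the following.

**How many target labels does cross-modal transfer require, and how much of that cost can feature alignment remove?**

ORCA (Shen et al., 2023), PARE (Cai et al., 2024) and MoNA (Ma et al., 2024) combine alignment and fitting in different ways and are supported by experiments. Tran et al. (2026) identified the interaction between the two as the central theoretical issue. They bound the target error by the source error plus three terms: feature alignment, feature-label distortion and target fitting. Their bound concerns population quantities at a given embedder and contains no sample size. It cannot decide whether a good embedder can be learned, or whether any method is optimal.

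We determine this interaction exactly in a high-dimensional model. The three quantities enter multiplicatively, and transfer begins at a sharp threshold. Our contributions are as follows.

**Theoretical Analysis.** We prove that the label complexity is proportional to the squared misalignment for every network in the model. For a class containing ReLU networks we find the exact constant. The lower bound applies to all learners, with unlimited computation and unlabeled data (Section 2).

**Algorithm Design.** We attain the threshold by maximizing the ratio of a fitting score to an alignment loss. This is a single eigenvalue problem and needs no initialization (Section 3).

**Worst-Case Analysis.** We treat deterministic networks, general labels and adversarial misalignment. The label complexity then scales with the misalignment itself instead of its square (Section 4).

## 2 Theoretical Analysis

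We first define the model and the measure of success, and then state the main theorem.

### 2.1 Problem Setting and Notations

We write $\langle M,N\rangle=\operatorname{tr}M^\top N$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A GOE matrix is a symmetric $d\times d$ matrix with independent centered Gaussian entries on and above the diagonal, of variance $2/d$ on it and $1/d$ above it. All limits are as $d\to\infty$, and "w.h.p." means with probability tending to one.

**Definition 1 (Cross-Modal Task).** Fix $\gamma\in(0,1)$ and a kernel $\xi(q)=\sum_{k\ge2}c_kq^k$ with $c_k\ge0$ and $\sum_k c_k=1$. Draw independently two GOE matrices $A,Z$, a Haar matrix $Q\in O(d)$, and a centered Gaussian process $f$ on the unit sphere with covariance $\xi(\langle s,s'\rangle)$. Put
$$B=Q^\top\big(\sqrt{1-\varepsilon}\,A+\sqrt\varepsilon\,Z\big)Q .$$
A source example has feature $e^{A/2}s$ and label $f(s)$, where $s$ is uniform on the sphere. A target example has feature $e^{B/2}x$, where $x$ is uniform on the sphere, and label
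$$y=\sqrt\gamma\,f(Qx)+\sqrt{1-\gamma}\,g,\qquad g\sim N(0,1)\text{ independent}.$$

The two modalities describe the same latent variable $s=Qx$ in unrelated coordinates, and they weight its directions slightly differently. The ideal embedder is $e^{A/2}Qe^{-B/2}$. The frozen head $f$ is an infinitely wide random network (Neal, 1996) with its affine part removed.

Unlimited unlabeled data reveal $A$ and $B$ and nothing more. We therefore give the learner $A$, $B$, $f$, the model parameters, and $n$ labeled target examples. Since $B$ is known, these can be whitened to $(x_t,y_t)_{t\le n}$. The rotation $Q$ is hidden.

**Definition 2 (Transfer Gain).** The gain of a learner with output $\hat y(\cdot)$ is $1-\mathbb E(y-\hat y(x))^2$. The expectation is over the task, the training data and a fresh target example.

The zero predictor has gain $0$. An oracle that knows $Q$ has gain $\gamma$, the largest possible.

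### 2.2 Main Result

Each of the three terms of Tran et al. (2026) has a counterpart in this model.

**Feature Alignment.** We have $d^{-1}\mathbb E\|A-QBQ^\top\|_F^2\sim\varepsilon$ for small $\varepsilon$. After the correct rotation, the two feature distributions are within Wasserstein distance $O(\sqrt\varepsilon)$.

**Feature-Label Distortion.** The conditional entropy of the target label given the source label is $\frac12\log(2\pi e(1-\gamma))$. This is the continuous version of their distortion loss.

**Target Fitting.** The quality of the fit is limited by the number $n$ of labels.

**Theorem 3 (Informal Statement).** For a wide ReLU head, transfer is possible exactly when
$$\textbf{Labels}\ \times\ \textbf{Label Fidelity}\ >\ \tfrac{\pi-2}{2}\,d^2\times\textbf{Squared Misalignment},$$
and it is then possible in polynomial time.

The exact constant holds for the following heads.

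**Definition 4 (Regular Head).** The head is *regular* if $\xi$ is even and $c_2\ge7/8$.

The quadratic kernel is regular. So is the two-layer ReLU kernel: removing the affine part of ReLU leaves a multiple of $|t|-\sqrt{2/\pi}$, whose Hermite expansion gives $c_2=1/(\pi-2)>7/8$.

**Theorem 5 (Formal Statement).** Fix $\xi$, $\gamma$ and $\alpha>0$, and let $d^{-1+\alpha}\le\varepsilon\le d^{-\alpha}$. Put $I_\gamma=\log\frac1{1-\gamma}$ and, when $c_2>0$,
$$n^\star=\frac{\varepsilon d^2}{2\gamma c_2}.$$

**(a) Impossibility.** If the head is regular and $\limsup n/n^\star<1$, every learner has gain at most $o(1)$. For an arbitrary head, the same holds with $\varepsilon d^2/(2I_\gamma)$ in place of $n^\star$.

**(b) Efficient transfer.** If $c_2>0$ and $n/n^\star\to\lambda\in(1,\infty)$, the polynomial-time algorithm of Section 3 has gain at least $g(\lambda)-o(1)$. Here $g(\lambda)>0$, and $g(\lambda)\to\gamma$ as $\lambda\to\infty$.

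**(c) Arbitrary heads.** For every $\xi$ and $\delta>0$ there is a constant $C$ such that some learner has gain at least $\gamma-\delta-o(1)$ whenever $n\ge C\varepsilon d^2$.

**(d) No alignment.** If $n=o(d^2)$, every learner that uses only $f$ and $(x_t,y_t)_{t\le n}$ has gain at most $o(1)$.

The proof is in Appendices A–D.

Parts (a) and (b) locate the transition for regular heads and show that there is no statistical-computational gap at it. Parts (a) and (c) show that the order $\varepsilon d^2$ does not depend on the complexity of the head.

The theorem also shows that the interaction is essential. Suppose $c_2>0$ and $\varepsilon d^2\ll n\ll d^2$. Alignment without labels gains nothing by (a), and labels without alignment gain nothing by (d). Together they approach the oracle by (b).

The mechanism is as follows. Most of the mass of an eigenvector of $B$ is spread over about $\varepsilon d$ eigenvectors of $A$. Alignment thus confines $Q$ to a band with about $\varepsilon d^2$ entries, and the labels must determine these entries.

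## 3 Algorithm Design

We call the algorithm **BAFT**, for **B**and-**A**ligned **F**ine-**T**uning. Stage 1 estimates the embedder by optimizing alignment and fitting together. Stage 2 converts the estimate into a predictor. A fraction $1/\log d$ of the labels is reserved for Stage 2. This does not affect the limit of $n/n^\star$, so we keep writing $n$ for the number used in Stage 1.

### 3.1 Learning Feature Map

Choose coordinates in the two spaces so that $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_j)$. Define
$$\kappa_i=(1-a_i^2/4)_+^{1/2},\qquad \tau_{ij}=\frac{b_j-a_i}{\varepsilon},\qquad w_{ij}=\frac1{1+\kappa_i^2+\tau_{ij}^2}.$$

**A. Feature Alignment Loss.** For $M\in\mathbb R^{d\times d}$, let
$$L_{\rm FA}(M)=\varepsilon^{-2}\|AM-MB\|_F^2+\sum_{i,j}(1+\kappa_i^2)M_{ij}^2=\sum_{i,j}\frac{M_{ij}^2}{w_{ij}}.$$
The first term measures how far $M$ is from carrying one geometry to the other. The second removes the incentive to align more closely than the true embedder does.

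**B. Target Fitting Score.** Let
$$F=\frac{d^{3/2}}{\sqrt{2c_2}}\,\mathbb E_s\big[f(s)(ss^\top-I/d)\big],\qquad G=\sqrt{\frac dn}\sum_{t\le n}y_t(x_tx_t^\top-I/d),$$
and put $L_{\rm TF}(M)=\langle M,FMG\rangle$. For orthogonal $M$, this is proportional to the empirical correlation between the labels and the quadratic part of $f(Mx)$.

Stage 1 computes
$$\hat M=\operatorname*{argmax}_{M\ne0}\ \frac{L_{\rm TF}(M)}{L_{\rm FA}(M)}.\tag{1}$$
Let $\mathcal B_T$ be the space of matrices supported on $\{|\tau_{ij}|\le T\}$, and let $\Pi_T$ be the projection onto it. The output is the list of nonzero matrices among $\Pi_T\hat M$ and $\Pi_T(\hat M/w)$ for $T=1,\dots,\lceil\log d\rceil$. The division is entrywise, and each matrix is scaled to unit Frobenius norm.

### 3.2 Learning Target Predictor

For each matrix in the list, round its entries to multiples of $d^{-2}$. Compute a singular value decomposition $\sum_i\sigma_il_ir_i^\top$ by a fixed rule, with $\sigma_1\ge\dots\ge\sigma_d$. Form the orthogonal candidates $\pm V_k$, where
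$$V_k=\sum_{i\le k}l_ir_i^\top-\sum_{i>k}l_ir_i^\top,\qquad 1\le k\le d.$$
Select the candidate $\hat V$ with the largest average of $y\,f(\hat Vx)$ over the reserved examples. Let $\hat\beta$ be this average, clipped to $[0,1]$. The predictor is $\hat y(x)=\hat\beta f(\hat Vx)$.

Problem (1) is a symmetric eigenvalue problem of dimension $d^2$. The matrix $F$ can be estimated to accuracy $d^{-10}$ from polynomially many evaluations of $f$, and the analysis absorbs this error. BAFT therefore uses polynomially many arithmetic operations and calls to the frozen head.

## 4 Worst-Case Analysis

We now remove the randomness from the network and from the misalignment. What remains necessary is that the head break the approximate symmetries of the source geometry. We use the following condition, which involves the source alone.

**Definition 6 (Rigidity).** A pair of symmetric matrices $(A,F)$ is *$(\eta,\delta)$-rigid* if $\|F\|\le3$ and
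$$\big|\langle N,FNF\rangle-(\operatorname{tr}N)^2/d\big|\le\delta\|N\|_F^2\quad\text{whenever}\quad\|AN-NA\|_F\le(2\eta/\delta)\|N\|_F.$$

**Theorem 7 (Adversarial Misalignment).** Fix $\delta\in(0,1)$ and $\vartheta>0$. Consider tasks with known $A,B,F,\eta$ and unknown $Q\in O(d)$ such that:

- $\|B-Q^\top AQ\|\le\eta$, and $(A,F)$ is $(\eta,\delta)$-rigid;
- every half-open interval of length $\eta$ contains at most $b$ eigenvalues of $A$;
- $x$ is uniform on the sphere, $\mathbb Ee^{y^2/8}\le2$, and $\mathbb E[y(xx^\top-I/d)]=\vartheta d^{-3/2}Q^\top FQ$.

**(a)** From $\lceil bd\log^6d\rceil$ labels, a polynomial-time algorithm finds $\hat V\in O(d)$ with $\min_\pm\|\hat V\pm Q\|_F^2\le25\delta d$ w.h.p.

**(b)** Let $b$ divide $d$, with $d^\alpha\le b\le d^{1-\alpha}$. Let $\eta=b/d$ and $\vartheta=\sqrt{2\gamma c_2}$. There is a random task that satisfies the three conditions w.h.p. and has the following property. If $n\le bd/(8I_\gamma)$, every estimator $\hat V\in O(d)$ has $\langle\hat V,Q\rangle/d\to0$ in probability, even when it is given the head.

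The proof is in Appendix E.

An identity of the form in the third condition holds whenever $\mathbb E[y\mid x]$ is a known function of $Qx$, so classification labels are covered. For evenly spread spectra, $b\asymp\eta d$. Adversarial misalignment of size $\eta$ then costs $\eta d^2$ labels, up to logarithms. In Definition 1 we have $\eta\asymp\sqrt\varepsilon$, so random misalignment of the same size costs only $\eta^2d^2$.

## 5 Related Works

### 5.1 Transfer and Alignment

Guarantees based on a shared representation, such as those of Tripuraneni et al. (2020), apply one feature map to all tasks. Here the map from the new modality is itself the unknown. Sun et al. (2026) use the canonical correlation threshold to predict how many *paired* examples two frozen encoders need. Our learner has no pairs and observes one scalar, nonlinear label per example.

Procrustes matching aligns two noisy copies of one point cloud (Even et al., 2024; Niu et al., 2026). Han et al. (2023) align covariances over permutations, and Chizewer et al. (2026) study orthogonal isomorphism of random tensors. These works do not give a trade-off between misalignment and labels. We know of no earlier sharp label threshold for learning an embedder in front of a frozen network.

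### 5.2 Random Matrix Methods

The Cauchy profile of perturbed eigenvectors is known (Allez et al., 2014), and Lemma 13 proves the form we need. Fan et al. (2023) use Cauchy weights on pairs of eigenvalues for graph matching. The transition of (1) is of the type found by Baik et al. (2005). Its weighting is in the spirit of the inhomogeneous spiked models of Pak et al. (2023) and Bandeira et al. (2024).

The lower bound uses a conditioned second moment (see Perry et al., 2020). Its group integral is a Molien–Weyl integral, whose expansion in traces is familiar from gauge theory (Aharony et al., 2004). Wang and Hu (2026) also bound a Haar second moment by counting invariants.

## 6 Limitations and Future Works

The exact constant is proved for Definition 1, with Gaussian label noise, a head without affine part, and known $A$, $B$ and $\varepsilon$. For heads that are not regular we determine only the order of the threshold. When $c_2=0$, we do not know whether that order is attainable in polynomial time. We do not compute the optimal gain above the threshold, and we report no experiments.

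## 7 Conclusion

In the model studied here, feature alignment reduces the effective number of unknown embedder parameters from $d^2$ to about $\varepsilon d^2$, and target labels must determine those that remain. For ReLU heads, transfer starts at exactly $\varepsilon d^2/(2\gamma c_2)$ labels. A joint objective with a correctly calibrated alignment loss reaches this limit in polynomial time.

# Supplementary Materials

Constants $C,c_0>0$ may depend on the fixed parameters. For matrices, $o_P(1)$ refers to the operator norm. Let $\mathcal F$ be the $\sigma$-field generated by $(A,B,Q,f)$.

For $x$ uniform on the sphere and a unit vector $u$, we use $\mathbb E\langle x,u\rangle^{2k}=O(d^{-k})$ and $\operatorname{Var}(x^\top Nx)\le2\|N\|_F^2/d^2$. Note also that $|\xi(q)|\le q^2$ on $[-1,1]$. The standard concentration inequalities below are in Vershynin (2018) and Tropp (2015).

## A Proof of Theorem 5(a) and (d)

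Let $P$ be the law of the observations with $n_0$ labels, where $n_0\to\infty$ and $n_0=o(d^2)$. Let $P_0$ be the law under which $A$, $B$, $f$ and the labeled sample are independent, each with its marginal under $P$. Then
$$L=\frac{dP}{dP_0}=\mathbb E_Q\big[L_Q^{\rm geo}(A,B)\,L_Q^{\rm lab}(f,(x_t,y_t)_t)\big],$$
where the two factors are the likelihood ratios given $Q$.

Identify symmetric matrices with $\mathbb R^N$, $N=d(d+1)/2$, so that $A$ becomes a standard Gaussian vector $a$. The event $\mathcal E=\{|a|^2\le N(1+d^{-1/2})\}$ holds w.h.p. For an independent copy $Q'$ of $Q$, put $V=Q^\top Q'$, $q_k=d^{-1}\operatorname{tr}V^k$ and $q=q_1$. Then
$$\mathbb E_0[L^2\mathbf 1_{\mathcal E}]=\mathbb E_V[\mathbf J(V)\mathbf K(V)],\qquad \mathbf J=\mathbb E_0[L_Q^{\rm geo}L_{Q'}^{\rm geo}\mathbf 1_{\mathcal E}],\quad\mathbf K=\mathbb E_0[L_Q^{\rm lab}L_{Q'}^{\rm lab}].\tag{2}$$

### 1. Bounding K

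**Lemma 8.** Uniformly in $V\in O(d)$, we have $\mathbf K(V)\le(1-\gamma\xi(q))^{-n_0}e^{o(n_0)}$.

*Proof.* Condition on the inputs. Generate label vectors $y,y'$ from the same $f$, using $Q$ and $Q'$ and independent noise. They are jointly Gaussian. Both have covariance $\Sigma=[\gamma\xi(\langle x_t,x_u\rangle)]+(1-\gamma)I$, and their cross-covariance is $\Gamma=[\gamma\xi(\langle x_t,Vx_u\rangle)]$.

The conditional second moment equals $\int p_{y'\mid y}(z\mid z)\,dz$. The conditional density is Gaussian with mean $\Gamma^\top\Sigma^{-1}z$, so a linear change of variables evaluates this integral as $\det\Sigma/|\det(\Sigma-\Gamma)|$.

Hadamard's inequality gives $\det\Sigma\le1$. The symmetric part $H$ of $\Sigma-\Gamma$ equals $\frac12\operatorname{Cov}(y-y')$, so $H\succeq(1-\gamma)I$. Since $\det(I+S)\ge1$ for skew-symmetric $S$, we have $|\det(\Sigma-\Gamma)|\ge\det H$. Hence $\mathbf K\le\mathbb E[1/\det H]$.

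Put $h=1-\gamma\xi(q)\in[1-\gamma,2]$ and $\Delta_t=(H_{tt}-h)^2+2\sum_{u<t}H_{tu}^2$. We have $H_{tt}=1-\gamma\xi(\langle x_t,Vx_t\rangle)$, and for $u\ne t$,
$$|H_{tu}|\le\langle x_t,x_u\rangle^2+\langle x_t,Vx_u\rangle^2+\langle Vx_t,x_u\rangle^2.$$
The function $\xi$ is uniformly continuous and $n_0=o(d^2)$. So there is a sequence $\delta_d\to0$, independent of $V$, with $\mathbb E[\Delta_t\mid x_1,\dots,x_{t-1}]\le\delta_d^2$.

Call $t$ *bad* if $\Delta_t>\delta_d$. Whatever the past, this has conditional probability at most $\delta_d$. The principal submatrix $H'$ on the other indices satisfies $\|H'-hI\|_F^2\le n_0\delta_d$. The nuclear norm of $H'-hI$ is therefore at most $n_0\sqrt{\delta_d}$. Both $H'$ and its Schur complement are at least $(1-\gamma)I$, and $\log$ is $(1-\gamma)^{-1}$-Lipschitz on $[1-\gamma,\infty)$. Thus
$$\frac1{\det H}\le h^{-n_0}\exp\Big(\frac{n_0\sqrt{\delta_d}}{1-\gamma}\Big)\Big(\frac2{1-\gamma}\Big)^{\#\text{bad}}.$$
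The last factor has expectation at most $(1+2\delta_d/(1-\gamma))^{n_0}=e^{o(n_0)}$. ∎

### 2. Bounding J

Let $R$ be the orthogonal map $A\mapsto V^\top AV$ on $\mathbb R^N$. For $0<r<1$, define
$$\Phi_r(V)=-\log\det(I-rR)=\sum_{k\ge1}\frac{r^k}{2k}\big(d^2q_k^2+dq_{2k}\big).\tag{3}$$
By Molien's formula, $\mathbb E_Ve^{\Phi_r}$ is the generating function for the dimensions of the spaces of homogeneous $O(d)$-invariant polynomials of a symmetric matrix. These invariants are freely generated by $\operatorname{tr}A,\dots,\operatorname{tr}A^d$ (Goodman and Wallach, 2009). Therefore
$$\mathbb E_Ve^{\Phi_{1-1/d}(V)}=\prod_{k=1}^d\big(1-(1-1/d)^k\big)^{-1}\le d^d=e^{o(\varepsilon d^2)}.\tag{4}$$

**Lemma 9.** Fix $m$ and put $S=\sum_{k\le m}q_k^2$. Uniformly in $V$,
$$\log\mathbf J(V)\le\Phi_{1-1/d}(V)-\tfrac12\varepsilon d^2(S+S^2)+o(\varepsilon d^2).$$

*Proof.* Put $r=1-\varepsilon$. Given $A$ and $Q$, the vector representing $B$ is Gaussian with covariance $\varepsilon I$. Its mean is $\sqrt r$ times a rotation of $a$. Integrating over $B$ gives
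$$\mathbf J=(1-r^2)^{-N/2}\,\mathbb E_a\Big[\mathbf 1_{\mathcal E}\exp\frac{r\langle a,Ra\rangle-r^2|a|^2}{1-r^2}\Big].$$
Let $\nu=1+2S\in[1,1+2m]$ and $r_1=1-\nu\varepsilon$. Define $\zeta\ge0$ by
$$1+r^2+2\zeta(1-r^2)=r(1+r_1^2)/r_1,$$
so that $\zeta=(\nu^2-1)\varepsilon/4+O(\varepsilon^2)$. Bound $\mathbf 1_{\mathcal E}$ by $\exp(\zeta N(1+d^{-1/2})-\zeta|a|^2)$ and integrate over $a$. This gives
$$\mathbf J\le e^{\zeta N(1+d^{-1/2})}\det\Big(\frac r{r_1}(I-r_1R)(I-r_1R)^\top\Big)^{-1/2}.$$
Taking logarithms,
$$\log\mathbf J\le\Phi_{r_1}(V)+\tfrac18\varepsilon d^2(\nu-1)^2+o(\varepsilon d^2).$$

Now put $r_2=1-1/d>r_1$. For $k\le m$ we have $(r_2^k-r_1^k)/k=\nu\varepsilon(1+o(1))$. In (3), use $q_k^2\ge0$ for $k>m$ and $q_{2k}\ge-1$ for all $k$ to obtain
$$\Phi_{r_2}-\Phi_{r_1}\ge\tfrac12\nu\varepsilon d^2S-\tfrac12d\log d-o(\varepsilon d^2).$$
Finally, $\frac18(\nu-1)^2-\frac12\nu S=-\frac12(S+S^2)$. ∎

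### 3. Comparing the exponents

Let $n_0$ be the integer part of the relevant threshold in Theorem 5(a). We claim that for a suitable fixed $m$ and all $V$,
$$-n_0\log(1-\gamma\xi(q))\le\tfrac12\varepsilon d^2(S+S^2).\tag{5}$$
For an arbitrary head, this follows from $-\log(1-\gamma\xi(q))\le-\log(1-\gamma q^2)\le I_\gamma q^2$ and $q^2\le S$.

For a regular head, we must show $\Psi\le S+S^2$, where $\Psi=-\log(1-\gamma\xi(q))/(\gamma c_2)$. Take $m=2^p$ with $p/2\ge I_\gamma/(\gamma c_2)$. Put $u_j=q_{2^j}^2$, $u=u_0$ and $\ell(u)=-\log(1-u)$. If $u_0,\dots,u_p$ all exceed $1/2$, then $S\ge p/2\ge\Psi$. Assume from now on that they do not.

Since $q_k$ is the average of $\cos k\theta$ over the eigenangles of $V$, Jensen's inequality gives $q_{2k}\ge2q_k^2-1$. If $u_j>1/2$, this implies $1-u_{j+1}\le4u_j(1-u_j)$, and so
$$\ell(u_j)\le\ell(u_{j+1})+\log(4u_j)\le\ell(u_{j+1})+4u_j/e.$$
If $u_j\le1/2$, then $\ell(u_j)\le(2\log2)u_j\le4u_j/e$. Summing up to the first such index gives
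$$S\ge\max\{u,\ (e/4)\,\ell(u)\}.$$

As $\xi$ is even, $0\le\xi(q)\le c_2u+(1-c_2)u^2$. Convexity in $\gamma$ then gives
$$\Psi\le\frac{\ell(u)-\log(1+(1-c_2)u)}{c_2}=\sum_{j\ge1}\frac{1+(c_2-1)^j}{c_2}\,\frac{u^j}j .$$
The coefficients are positive and nonincreasing in $c_2$, and the first equals $1$. Hence $\Psi\le\Psi_0(u):=\frac87(\ell(u)-\log(1+u/8))$, and $(\Psi_0(u)-u)/u^2$ is increasing.

At $u=9/16$ we have $\Psi_0<0.868<0.878<u+u^2$. This settles all $u\le9/16$. For $u\ge9/16$ we have $\ell\ge0.826$, and
$$\Psi_0\le\tfrac87(\ell-0.067)\le0.679\,\ell+0.461\,\ell^2\le S+S^2.$$
The middle inequality holds at $\ell=0.826$, and its right side grows faster from there on. This proves (5).

Combining (2), (4), (5) and Lemmas 8 and 9 gives
$$\mathbb E_0[L^2\mathbf 1_{\mathcal E}]\le e^{o(n_0)}.\tag{6}$$

### 4. From the second moment to prediction

**Lemma 10.** Suppose (6) holds, and $n\le(1-\delta)n_0$ for a fixed $\delta>0$. Then every learner with $n$ labels has gain at most $o(1)$.

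*Proof.* Let $P_1$ be $P_0$ with the labels replaced by independent $N(0,1)$ variables, and let $L'=dP_0/dP_1$. The labeled sample has the same law under $P$ and $P_0$. Since $\operatorname{tr}\Sigma=n_0$ and $\Sigma\succeq(1-\gamma)I$,
$$\mathbb E_P\log L'=-\tfrac12\mathbb E\log\det\Sigma\le C\,\mathbb E\|\Sigma-I\|_F^2=O(n_0^2/d^2)=o(n_0).$$
Also $\mathbb E_P(\log L')_-\le1$, so $(\log L')_+=o_P(n_0)$.

For every $t>0$, we have $P(L>e^{tn_0},\mathcal E)\le e^{-tn_0}\mathbb E_0[L^2\mathbf 1_{\mathcal E}]\to0$. Thus $dP/dP_1=LL'\le e^{o_P(n_0)}$ under $P$. It follows that any event of $P_1$-probability at most $e^{-c_0n_0}$ has $P$-probability $o(1)$.

Let $\bar y(x)$ be the Bayes predictor from the first $n$ labels. Its gain is $\mathbb E\bar y^2$, and no learner has more. Suppose this stays bounded away from zero along a subsequence. Since $\mathbb E\bar y^4\le3$, Hölder's inequality gives $\mathbb E[y\operatorname{sign}\bar y(x)]=\mathbb E|\bar y|\ge2\delta_1$ for some fixed $\delta_1>0$.

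The conditional mean of $y\operatorname{sign}\bar y(x)$, given $\mathcal F$ and the first $n$ examples, has second moment at most $1$. So it is at least $\delta_1$ with probability at least $\delta_1^2$. By Chebyshev's inequality, the event
$$\frac1{n_0-n}\sum_{t>n}y_t\operatorname{sign}\bar y(x_t)\ge\frac{\delta_1}2$$
has $P$-probability at least $\delta_1^2-o(1)$. Its $P_1$-probability is at most $e^{-\delta\delta_1^2n_0/8}$, a contradiction. ∎

This proves Theorem 5(a).

### 5. Learning without informative geometry

Suppose now that $Q$ is Haar on the block-diagonal group $O(b)^{d/b}$, and that the learner observes only $f$ and the labeled sample. Then (2) holds with $\mathbf J=1$ and no truncation, and Lemmas 8 and 10 apply unchanged.

The odd moments of the trace of a Haar matrix in $O(b)$ vanish. Its $2k$-th moment is the dimension of the space of invariant tensors of order $2k$. This space is spanned by pairings (Goodman and Wallach, 2009), so the moment is at most $(2k-1)!!$. The moments of $\operatorname{tr}V$ are therefore at most those of $N(0,d/b)$. For $n_0\le bd/(4I_\gamma)$ with $n_0=o(d^2)$, this gives
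$$\mathbb E_0L^2\le e^{o(n_0)}\,\mathbb Ee^{n_0I_\gamma q^2}\le\sqrt2\,e^{o(n_0)}.\tag{7}$$
Taking $b=d$ and $n_0=2n+d$ in Lemma 10 proves Theorem 5(d). ∎

## B The Frozen Head and Stage 2

Let $\omega=\langle s,s'\rangle$ for independent uniform $s,s'$. If $\varphi\in L^2(N(0,1))$, the Hermite expansion shows that $\int\varphi(f(s))\,ds$ has variance at most $\mathbb E|\xi(\omega)|\operatorname{Var}\varphi\to0$. Hence, in probability,
$$\textstyle\int f^2\to1,\quad\mathbb E[y^2\mid\mathcal F]\to1,\quad\int f^4\to3,\quad\mathbb E[y^4\mid\mathcal F]\to3,\quad\mathbb E[e^{y^2/8}\mid\mathcal F]\to\sqrt{4/3}.\tag{8}$$

When $c_2>0$, the matrix $F$ is centered Gaussian, traceless and orthogonally invariant. It is therefore a multiple of the traceless part of a GOE matrix. We have $\mathbb E[\xi(\omega)(\omega^2-1/d)]=2c_2d^{-2}+O(d^{-3})$, so $\mathbb E\|F\|_F^2=d+O(1)$. Consequently
$$F=F^\circ+O_P(1/d),\quad\text{where }F^\circ\text{ is GOE and independent of }(A,B,Q).\tag{9}$$

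For $V\in O(d)$, write $\mathcal C(V)=\mathbb E[yf(Vx)\mid\mathcal F]=\sqrt\gamma\int f(Qx)f(Vx)\,dx$.

**Lemma 11.** Let $\mathcal V\subset O(d)$ have $e^{o(d^2)}$ elements, with $(\mathcal V,Q)$ independent of $f$. Then
$$\max_{V\in\mathcal V}\big|\mathcal C(V)-\sqrt\gamma\,\xi(\langle V,Q\rangle/d)\big|=o_P(1).$$

*Proof.* Expand $f$ in spherical harmonics. The components of different degrees are independent isotropic Gaussian vectors, and their mean squared norms sum to $1$. Degrees $0$ and $1$ contribute $\mathbb E\xi(\omega)+d\,\mathbb E[\omega\xi(\omega)]\le4/d$. They can be dropped at a cost of $o_P(1)$, uniformly in $V$.

Every other harmonic space has dimension at least $N-1$, and rotations act orthogonally on it. The remaining integral is thus a quadratic form in standard Gaussians whose operator norm and squared Hilbert–Schmidt norm are at most $1/(N-1)$. By the Hanson–Wright inequality, it deviates from its mean by $\delta\le1$ with probability at most $2e^{-c_0\delta^2d^2}$. The mean is $\mathbb E_x\xi(\langle Qx,Vx\rangle)+O(1/d)=\xi(\langle V,Q\rangle/d)+o(1)$, uniformly in $V$. A union bound finishes the proof. ∎

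**Lemma 12.** Let $\mathcal B$ be a space of matrices with a prescribed support, determined by $(A,B)$, and of dimension at most $d^2/\log^2d$ w.h.p. Run Stage 2 on a list of $O(\log d)$ unit matrices in $\mathcal B$, with at least $d\log^2d$ fresh examples. The list may depend on $f$ and on the training data. If $\mu=\max_M|\langle M,Q\rangle|/\sqrt d$ over the list, then the gain is at least $\gamma\,\mathbb E[\xi(\mu^2)^2]-o(1)$.

*Proof.* Rounding moves each matrix by at most $1/d$ in Frobenius norm. There are at most $(2d^2+1)^{\dim\mathcal B}=e^{o(d^2)}$ possible rounded matrices. So Lemma 11 applies to the set of all possible candidates.

Take the matrix that attains $\mu$, and let $K=\lceil\max_k|\langle V_k,Q\rangle|\rceil$. The partial sums $P_k=\sum_{i\le k}l_i^\top Qr_i=\frac12\langle V_k+V_d,Q\rangle$ satisfy $|P_k|\le\min(k,K)$. Summation by parts, with $\sigma_{d+1}=0$, gives
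$$\Big|\sum_i\sigma_il_i^\top Qr_i\Big|\le\sum_k(\sigma_k-\sigma_{k+1})\min(k,K)=\sum_{i\le K}\sigma_i\le(1+1/d)\sqrt K.$$
Hence some candidate has $\langle V,Q\rangle/d\ge\mu^2-o(1)$.

By (8), w.h.p. the conditional variance of $yf(Vx)$ is at most $4$ for every $V$. There are $O(d\log d)$ actual candidates. Chebyshev's inequality and a union bound show that all their averages are within $o_P(1)$ of $\mathcal C(V)$. Thus
$$\hat\beta=\mathcal C(\hat V)+o_P(1)\ge\sqrt\gamma\,\xi(\mu^2)-o_P(1).$$
By (8), the conditional risk is $1-\hat\beta^2+o_P(1)$. It is bounded in $L^2$, so we may take expectations. ∎

## C Proof of Theorem 5(b)

We work in the eigenbases of $A$ and $B$. The head and the inputs are rotation invariant and independent of $(A,B,Q)$, so their law is unchanged.

On $\mathbb R^{d\times d}$, let $F\otimes G$ denote the operator $M\mapsto FMG$. Arrays such as $w$ act by entrywise multiplication. Then $\hat M=w^{1/2}U$, where $U$ is a unit top eigenvector of
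$$X=\varepsilon^{-1/2}w^{1/2}(F\otimes G)w^{1/2}.$$
Put $\theta=\sqrt\lambda>1$ and $v=w^{1/2}Q/\sqrt d$. We will write $X$ as $\theta vv^\top$ plus noise, and show that the spike separates from the noise for every $\theta>1$.

We use two published results.

**Local semicircle law** (Erdős et al., 2012). Let $H$ be GOE, and let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law. Then $d^{-1}\operatorname{tr}(H-z)^{-1}-m_{\rm sc}(z)\to0$ in probability, uniformly over $|\operatorname{Re}z|\le3$ and $d^{-1+\alpha/2}\le\operatorname{Im}z\le1$.

**Sharp matrix concentration** (Bandeira et al., 2024, Eq. (1.6), Corollary 2.3 and Theorem 2.4; the first is due to Lehner, 1999, and the last to Brailovskaya and van Handel, 2024). Let $X_0$ be a fixed symmetric $D\times D$ matrix. Let $W$ be a sum of independent centered symmetric matrices, each of norm at most $R_W$. Put
$$\mathcal S(Y)=\mathbb E[WYW],\qquad\sigma_W^2=\|\mathcal S(I)\|,\qquad v_W^2=\sup_{\|N\|_F=1}\mathbb E|\langle W,N\rangle|^2.$$
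With probability at least $1-2/D$,
$$\Big|\lambda_{\max}(X_0+W)-\inf_{Y\succ0}\lambda_{\max}\big(X_0+Y^{-1}+\mathcal S(Y)\big)\Big|\le C\big(\sqrt{v_W\sigma_W}+v_W+R_W^{1/3}\sigma_W^{2/3}+R_W\big)\log D.\tag{10}$$

### 1. The band

For $c>0$, put $h^c_{ij}=1/(c+\kappa_i^2+\tau_{ij}^2)$, so that $w=h^1$. Let $\kappa=(1-a^2/4)^{1/2}$, where $a$ has the semicircle density $\kappa/\pi$ on $[-2,2]$. Define
$$\chi(c)=\mathbb E\frac{\kappa}{\sqrt{c+\kappa^2}},\qquad\psi(c)=\mathbb E\frac1{\sqrt{c+\kappa^2}\,(\sqrt{c+\kappa^2}+\kappa)}=\frac{1-\chi(c)}c .$$
The function $\psi$ is continuous and strictly decreasing. Its limit at zero is
$$\psi(0+)=\int_{-2}^2\frac{da}{2\pi\kappa}=1.$$

**Lemma 13.** Fix $c>0$ and put $\varrho_i=(c+\kappa_i^2)^{1/2}$.

(i) $\max_i|(\varepsilon d)^{-1}\sum_jh_{ij}^c-\kappa_i/\varrho_i|=o_P(1)$. Moreover, w.h.p. all row and column sums of $h^c$ are at most $C\varepsilon d$.

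(ii) $d^{-1}\sum_{i,j}Q_{ij}^2h_{ij}^c=\psi(c)+o_P(1)$.

*Proof.* Both $A$ and $B$ are GOE, and their norms tend to $2$. Put $z_i=a_i+\mathrm i\varepsilon\varrho_i$. The local law gives, uniformly in $i$,
$$d^{-1}\operatorname{tr}(B-z_i)^{-1}=-a_i/2+\mathrm i\kappa_i+o_P(1).$$
Since $\sum_jh_{ij}^c=(\varepsilon/\varrho_i)\operatorname{Im}\operatorname{tr}(B-z_i)^{-1}$, the claims about rows follow. For columns, use $h^c_{ij}\le1/(c+\tau_{ij}^2)$ and the local law for $A$.

For (ii), let $\tilde B=QBQ^\top=\sqrt{1-\varepsilon}A+\sqrt\varepsilon Z$. Then $\sum_jQ_{ij}^2h_{ij}^c=(\varepsilon/\varrho_i)\operatorname{Im}[(\tilde B-z_i)^{-1}]_{ii}$. Let $\mathcal G$ be the resolvent at $z_i$ of $\tilde B$ with row and column $i$ removed. Let $\zeta$ be column $i$ of $Z$ with entry $i$ removed. Schur's formula gives
$$\frac1{\varepsilon[(\tilde B-z_i)^{-1}]_{ii}}=\frac{\sqrt{1-\varepsilon}-1}{\varepsilon}a_i+\frac{Z_{ii}}{\sqrt\varepsilon}-\mathrm i\varrho_i-\zeta^\top\mathcal G\zeta.$$

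The first term is $-a_i/2+o_P(1)$, and the second is $O_P((\varepsilon d)^{-1/2})$. Given $A$ and $\mathcal G$, the quadratic form has mean $d^{-1}\operatorname{tr}\mathcal G$. By interlacing, this is within $O(1/(\varepsilon d))$ of $d^{-1}\operatorname{tr}(B-z_i)^{-1}$. Its conditional variance is
$$\frac{2\|\mathcal G\|_F^2}{d^2}=\frac{2\operatorname{Im}\operatorname{tr}\mathcal G}{d^2\varepsilon\varrho_i}=O_P\Big(\frac1{\varepsilon d}\Big).$$
So the right side of Schur's formula is $-\mathrm i(\varrho_i+\kappa_i)+o_P(1)$, and
$$\sum_jQ_{ij}^2h_{ij}^c=\frac1{\varrho_i(\varrho_i+\kappa_i)}+o_P(1).$$
The probability bounds do not depend on $i$, and both quantities are at most $1/c$. Averaging over $i$ proves (ii). ∎

We record two consequences. On the band $\mathcal B_T$ we have $w_{ij}\ge1/(2+T^2)$. Off the band we have $1-T^2h^{T^2}_{ij}\ge1/2$. Hence
$$\dim\mathcal B_T\le CT^2\varepsilon d^2,\qquad d^{-1}\|Q-\Pi_TQ\|_F^2\le2\chi(T^2)+o_P(1)\le2/T+o_P(1).\tag{11}$$
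The first bound holds w.h.p. for all $T\ge1$, and the second holds for each fixed $T$.

### 2. The signal

**Lemma 14.** Fix $Q\in O(d)$ and any array $w\in[0,1]^{d\times d}$ with row sums at most $m$, where $m\ge1$. Let $v=w^{1/2}Q/\sqrt d$. If $H$ is GOE, then
$$\mathbb E\big\|w^{1/2}(H\otimes Q^\top HQ)w^{1/2}-vv^\top\big\|\le C\sqrt{m\log d/d}.$$

*Proof.* Let $\mathcal T(H,H')=w^{1/2}(H\otimes Q^\top H'Q)w^{1/2}$, and take $H'$ to be an independent copy of $H$. The identity $\mathbb E[HNH]=((\operatorname{tr}N)I+N^\top)/d$ gives $\|\mathbb E\mathcal T(H,H)-vv^\top\|\le1/d$. Jensen's inequality and the substitution $(H,H')\mapsto(H+H',H-H')/\sqrt2$ give
$$\mathbb E\|\mathcal T(H,H)-\mathbb E\mathcal T(H,H)\|\le\mathbb E\|\mathcal T(H,H)-\mathcal T(H',H')\|\le2\,\mathbb E\|\mathcal T(H,H')\|.$$
Given $H$, the last operator is centered Gaussian. The same identity shows that $\|\mathbb E_{H'}\mathcal T(H,H')^2\|\le\|H\|^2(m+1)/d$. The noncommutative Khintchine inequality finishes the proof. ∎

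By the definition of $F$, we have $\mathbb E[G\mid\mathcal F]=\sqrt{\varepsilon n/n^\star}\,Q^\top FQ$. Together with (9) and Lemmas 13 and 14, this gives $\mathbb E[X\mid\mathcal F]=\theta vv^\top+o_P(1)$.

### 3. The noise

Replace $y$ by $\tilde y=y\mathbf 1\{|y|\le\log d,\ \|x\|_\infty\le d^{-1/2}\log d\}$. The excluded event has probability smaller than any power of $1/d$. By Markov's inequality, so does its conditional probability given $\mathcal F$, w.h.p. Thus w.h.p. no training example is changed. By Cauchy–Schwarz and (8), the conditional moments used below change by less than any power of $1/d$. Therefore
$$X=\theta vv^\top+W+o_P(1),\qquad W=\sum_{t\le n}\big(\Xi_t-\mathbb E[\Xi_t\mid\mathcal F]\big),$$
where, given $\mathcal F$, the $\Xi_t$ are independent copies of
$$\Xi=\sqrt{\frac d{n\varepsilon}}\ \tilde y\ w^{1/2}\big(F\otimes(xx^\top-I/d)\big)w^{1/2}.$$
We apply (10) conditionally on $\mathcal F$. For $c\in(0,1]$, put $D_c=I-(1-c)w=w/h^c$, so that $cI\preceq D_c\preceq I$.

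**Lemma 15.** W.h.p., $R_W\le Cd^{-1/2}\log^3d$ and $v_W^2\le C\varepsilon\log^3d$. For each fixed $c\in(0,1]$,
$$\mathcal S(D_c^{-1})=\chi(c)\,w+o_P(1).$$

*Proof.* W.h.p., $\|F\|\le3$ and $\max_{i,i'}F_{ii'}^2\le C\log d/d$. On the truncation event,
$$\|w^{1/2}(F\otimes xx^\top)w^{1/2}\|\le\|F\|\max_i\sum_jw_{ij}x_j^2\le C\varepsilon\log^2d.$$
Since $n\asymp\varepsilon d^2$, this gives the bound on $R_W$.

Next let $N$ be a $d^2\times d^2$ matrix with $\|N\|_F=1$. Define $N'_{jj'}=\sum_{i,i'}(w_{ij}w_{i'j'})^{1/2}F_{ii'}N_{ij,i'j'}$. Then
$$\langle\Xi,N\rangle=\sqrt{d/(n\varepsilon)}\ \tilde y\,\big(x^\top N'x-\operatorname{tr}N'/d\big).$$
Cauchy–Schwarz and the bound on column sums give $\|N'\|_F^2\le C\varepsilon^2d\log d$. Hence
$$v_W^2\le(d/\varepsilon)\log^2d\cdot2\|N'\|_F^2/d^2\le C\varepsilon\log^3d.$$

For the covariance, let $\Xi'$ be $\Xi$ without the term $-I/d$. Put $\Delta(x)=\operatorname{diag}_i(\varepsilon^{-1}\sum_jh^c_{ij}x_j^2)$. Since $wD_c^{-1}=h^c$,
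$$n\,\mathbb E[\Xi'D_c^{-1}\Xi'\mid\mathcal F]=w^{1/2}\,\mathbb E\big[(F\Delta(x)F)\otimes(\tilde y^2d\,xx^\top)\,\big|\,\mathcal F\big]\,w^{1/2}.\tag{12}$$
We simplify the right side in three steps.

*First,* write $x$ as a normalized Gaussian vector. Bernstein's inequality, Lemma 13(i) and $\varepsilon d\ge d^\alpha$ give $\|\Delta(x)-\bar\Delta\|=o(1)$, where $\bar\Delta=\operatorname{diag}(\kappa_i/\varrho_i)$. The exceptional set of $x$ has probability smaller than any power of $1/d$, and it contributes $o(1)$ to (12).

*Second,* $\mathbb E[\tilde y^2d\,xx^\top\mid\mathcal F]=I+o_P(1)$. Indeed,
$$\mathbb E\big\|d\,\mathbb E_s[(f(s)^2-1)ss^\top]\big\|_F^2=2d^2\,\mathbb E[\xi(\omega)^2\omega^2]=O(1/d).$$
As $\tilde y^2xx^\top$ is positive semidefinite, the error from the first step can be bounded in the semidefinite order. So (12) equals $w^{1/2}((F\bar\Delta F)\otimes I)w^{1/2}+o_P(1)$.

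*Third,* this operator is block diagonal in the column index $j$. The set $I_j=\{i:w_{ij}\ge\sqrt\varepsilon\}$ has at most $C\sqrt\varepsilon d=o(d)$ elements. The other rows and columns contribute $O(\varepsilon^{1/4})$ to block $j$. For a fixed unit vector $u$, we have $F^\circ u\sim N(0,(I+uu^\top)/d)$. So for fixed $\delta\le1$, the form $u^\top F^\circ\bar\Delta F^\circ u$ is within $\delta$ of $d^{-1}\operatorname{tr}\bar\Delta$, except with probability $2e^{-c_0\delta^2d}$.

Take a union bound over $j$ and over $1/4$-nets of the unit spheres of $\mathbb R^{I_j}$, which have $e^{o(d)}$ points. Since $d^{-1}\operatorname{tr}\bar\Delta\to\chi(c)$, we find that (12) equals $\chi(c)w+o_P(1)$.

Finally, the difference between $\Xi-\mathbb E[\Xi\mid\mathcal F]$ and $\Xi'$ has squared norm $n^{-1}O_P(\log^2d/(\varepsilon d)+1/n)=o_P(1/n)$, uniformly in $(x,y)$. By Cauchy–Schwarz, $\mathcal S(D_c^{-1})$ differs from (12) by $o_P(1)$. ∎

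Taking $c=1$ gives $\sigma_W\le1+o_P(1)$. The error in (10) is therefore $o_P(1)$.

### 4. Separation of the spike

*The noise edge.* Take $X_0=0$ and $Y=D_c^{-1}$ in (10). Since $\chi\le1$ and $w\le1$,
$$Y^{-1}+\mathcal S(Y)=I+(\chi(c)-1+c)w+o_P(1)\preceq(1+c+o_P(1))I.$$
The constant $c$ is arbitrary, and the same argument applies to $-W$. Hence $\|W\|\le1+o_P(1)$.

*The outlier.* For $z\ge1$, define $c^{(0)}=1$ and $c^{(k+1)}=1-\chi(c^{(k)})/z^2\in(0,1]$. At $z=1$ the recursion reads $c^{(k+1)}=c^{(k)}\psi(c^{(k)})$. Since $\psi<1$ on $(0,1]$, this sequence decreases to $0$. As $\theta>1=\psi(0+)$, some $k$ has $\theta\psi(c^{(k)})>1$. By continuity, we can keep this $k$ and fix $z>1$ so that
$$\theta\,\psi(c^{(k)})>z.\tag{13}$$

Suppose some $Y\succ0$ satisfies $\theta vv^\top+Y^{-1}+\mathcal S(Y)\preceq zI$. We claim that for $0\le j\le k$,
$$\theta vv^\top+Y^{-1}\preceq zD_{c^{(j)}}+o_P(1)I,\tag{14}$$
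with an error that does not depend on $Y$. The case $j=0$ holds because $\mathcal S(Y)\succeq0$. If (14) holds for $j$, then $Y\succeq z^{-1}D_{c^{(j)}}^{-1}-o_P(1)I$. The map $\mathcal S$ preserves the semidefinite order, so Lemma 15 gives $\mathcal S(Y)\succeq z^{-1}\chi(c^{(j)})w-o_P(1)I$. Substituting this into the assumed inequality gives (14) for $j+1$.

The case $j=k$ implies $\theta\langle v,D_{c^{(k)}}^{-1}v\rangle\le z+o_P(1)$. By Lemma 13(ii), the left side tends to $\theta\psi(c^{(k)})$, which contradicts (13). So w.h.p. no such $Y$ exists, and (10) gives $\lambda_{\max}(X)\ge z-o_P(1)$. Since $\lambda_{\max}(X)\le\theta\langle U,v\rangle^2+1+o_P(1)$, we obtain
$$\langle U,v\rangle^2\ge(z-1)/\theta-o_P(1).\tag{15}$$

### 5. The gain

Let $T=\lceil\log d\rceil$. By (11), Lemma 12 applies with $\mathcal B=\mathcal B_T$. We have $\|\Pi_T\hat M\|_F\le1$. Since $w^{1/2}\le1/T$ off the band, $\langle\Pi_T\hat M,Q\rangle/\sqrt d=\langle U,v\rangle+o(1)$. So (15) gives $\mu^2\ge(z-1)/\theta-o_P(1)$, and the gain is bounded below by a positive constant.

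For large $\theta$, compare $U$ with $v/\|v\|_F$ in the Rayleigh quotient of $X$. This gives $\langle U,v\rangle^2\ge\|v\|_F^2-2/\theta-o_P(1)$. For the appropriate sign of $U$, it follows that $\big\|\|v\|_FU-v\big\|_F\le2/\sqrt\theta+o_P(1)$. Now fix $T$, apply $\Pi_Tw^{-1/2}$, and use (11):
$$\Big\|\,\|v\|_F\,\Pi_T(\hat M/w)-\frac Q{\sqrt d}\Big\|_F\le2\sqrt{\frac{2+T^2}\theta}+\sqrt{\frac2T}+o_P(1).$$
Choosing first $T$ and then $\theta$ large makes $\mu$ as close to $1$ as desired. Since $\xi(1)=1$, Lemma 12 gives $g(\lambda)\to\gamma$. ∎

## D Proof of Theorem 5(c)

Fix a large $T$ and put $\varsigma=2/\sqrt T$. Let $\mathcal Q$ be the set of orthogonal matrices within Frobenius distance $\varsigma\sqrt d$ of $\mathcal B_T$. The bounds (11) do not involve the head, and they show that $Q\in\mathcal Q$ w.h.p.

Let $\mathcal V$ be a maximal $3\varsigma\sqrt d$-separated subset of $\mathcal Q$. Its projection to $\mathcal B_T$ is $\varsigma\sqrt d$-separated and lies in a ball of radius $\sqrt d$. Hence $|\mathcal V|\le(3/\varsigma)^{\dim\mathcal B_T}\le e^{C_T\varepsilon d^2}$. By maximality, some $V\in\mathcal V$ has $\langle V,Q\rangle/d\ge1-9\varsigma^2/2$.

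Estimate every $\mathcal C(V)$ by the median of means. The conditional variances are at most $4$ w.h.p., so each estimate is within $\varsigma$ except with probability $e^{-c_0n\varsigma^2}$. If $n\ge C\varepsilon d^2$ with $C$ large, all the estimates are accurate w.h.p.

Predict $\hat\beta f(\hat Vx)$, where $\hat V$ has the largest estimate and $\hat\beta$ is that estimate clipped to $[0,1]$. By Lemma 11 and (8), the gain is at least $\gamma\,\xi(1-9\varsigma^2/2)^2-O(\varsigma)-o(1)$. This is at least $\gamma-\delta-o(1)$ for large $T$. ∎

## E Proof of Theorem 7

### 1. Upper bound

In the eigenbases of $A$ and $B$, let $\Pi$ be the projection onto matrices supported on $\{|a_i-b_j|\le\eta/\delta\}$. The algorithm maximizes $\langle M,FMG\rangle$ over unit matrices $M$ in the range of $\Pi$. It returns the orthogonal polar factor $\hat V$ of the maximizer.

By Weyl's inequality, each row of the support has at most $m=5b/\delta$ entries. Since $\|AQ-QB\|_F\le\eta\sqrt d$, we have $\|Q-\Pi Q\|_F^2\le\delta^2d$.

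For a unit $M$ in the range of $\Pi$, put $N=MQ^\top$. Then
$$AN-NA=(AM-MB)Q^\top+M(B-Q^\top AQ)Q^\top$$
has Frobenius norm at most $2\eta/\delta$. Rigidity gives
$$\big|\langle M,FMQ^\top FQ\rangle-\langle M,Q\rangle^2/d\big|\le\delta.\tag{16}$$

Rescale $G$ to $G'=\frac{d^{3/2}}{\vartheta n}\sum_ty_t(x_tx_t^\top-I/d)$, which has mean $Q^\top FQ$. Truncate the examples as in Appendix C. On the truncation event, $\Theta=\Pi(F\otimes xx^\top)\Pi$ satisfies
$$\|\Theta\|\le\frac{3m\log^2d}d,\qquad\Theta^2\preceq\frac{9m\log^2d}d\,\Pi(I\otimes xx^\top)\Pi.$$
Thus $\Pi(F\otimes G')\Pi$ has matrix variance $O(md\log^4d/n)=O(\log^{-2}d)$, and its summands have norm $O(d^{-1/2})$. By the matrix Bernstein inequality, it is within $o_P(1)$ of its mean.

Compare the maximizer $M$ with $\Pi Q/\|\Pi Q\|_F$ and use (16) twice. This gives $\langle M,Q\rangle^2/d\ge1-3\delta-o_P(1)$. Hence $\min_\pm\|\sqrt dM\pm Q\|_F^2\le(6\delta+o_P(1))d$. The polar factor is a nearest orthogonal matrix to $\sqrt dM$, so passing to it at most doubles the distance. This proves (a).

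### 2. Lower bound

Take $A=B=\operatorname{diag}(1/d,2/d,\dots,1)$, and let $Q$ be Haar on $O(b)^{d/b}$, acting on consecutive blocks. Draw the head and the labels as in Definition 1, and take $F$ as in Section 3.

Then $\|B-Q^\top AQ\|\le b/d=\eta$, and the eigenvalue condition holds. The label conditions hold w.h.p. by (8) and the definition of $F$.

For rigidity, let $N$ be a unit matrix with $\|AN-NA\|_F\le2\eta/\delta$. Its part outside $\{|a_i-a_j|\le\eta\log d\}$ has norm $O(1/\log d)$. Apply Lemma 14 with the identity rotation, with $w$ the indicator of this set, and with $m=3b\log d$. Together with (9), this shows that $(A,F)$ is $(\eta,\delta)$-rigid w.h.p.

Here $A$ and $B$ carry no information about $Q$. By (7) and Lemma 10 with $n_0=\lfloor bd/(4I_\gamma)\rfloor$, every learner with $n+\lceil d\log^2d\rceil$ labels has gain at most $o(1)$.

Given an estimator $\hat V$ based on $n$ labels, project it onto the block-diagonal matrices, normalize it, and run Stage 2 on $\lceil d\log^2d\rceil$ further examples. If the projection vanishes, use $I/\sqrt d$ instead. The block-diagonal space has dimension $bd$ and contains $Q$. So Lemma 12 applies, with $\mu\ge|\langle\hat V,Q\rangle|/d$. It follows that $\mathbb E[\xi(\mu^2)^2]\to0$, and hence $\langle\hat V,Q\rangle/d\to0$ in probability. ∎
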